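\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Proof}{\noindent\textit{Proof.} }

\begin{document}

\begin{frontmatter}

\title{Sharp moderate and large deviations for sample quantiles of short memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan [arXiv:2306.15980] proved a Cram\'er type moderate deviation theorem for quantiles of independent samples, with error $O((1+t^3)/\sqrt n)$ for $0\le t=o(\sqrt n)$. We obtain the same error, for $0\le t\le c\sqrt n$, for monotone transforms of linear processes with a smooth innovation density. This class contains all i.i.d.\ samples. The coefficients need only a summable nonincreasing majorant, and no mixing condition is imposed. For positive coefficients of polynomial or geometric decay, our moment condition is necessary and sufficient. We also give a refinement with the optimal relative error $O((1+t)/\sqrt n)$, and a Bahadur-Rao type formula containing a lattice factor that is missing from Fan's statement.
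\end{abstract}

\begin{keyword}
sample quantiles, linear processes, Cram\'er moderate deviations, sharp large deviations
\MSC primary 60F10; secondary 62G30; 62M10
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $X_1,\dots,X_n$ be observations from a stationary sequence with marginal distribution function $F$, and put $F_n(x)=n^{-1}\sum_{i=1}^n\one(X_i\le x)$. For $p\in(0,1)$, the population and sample quantiles of order $p$ are
$$x_p=\inf\{x:F(x)\ge p\},\qquad x_{n,p}=\inf\{x:F_n(x)\ge p\}.$$
If $F$ has a density $f$ near $x_p$ with $f(x_p)>0$, the standardized error is
$$R_n=\frac{\sqrt n\,f(x_p)(x_{n,p}-x_p)}{\sigma_n},\qquad\text{where }\ \sigma_n^2=n\,\mathrm{Var}\,F_n(x_p).$$
We write $\Phi$ for the distribution function of the standard normal law.

For independent observations, $\sigma_n^2=p(1-p)$ and the theory is well developed. Bahadur \cite{B66} linearized $x_{n,p}$, Reiss \cite{R74} proved a Berry-Esseen bound, and Xu and Miao \cite{XM} proved moderate and large deviation principles. Assuming that $f'$ is bounded near $x_p$, Fan \cite{Fan} showed that
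\begin{equation}\label{fan}
\ln\frac{\PP(\pm R_n\ge t)}{1-\Phi(t)}=O\Big(\frac{1+t^3}{\sqrt n}\Big)\quad\text{uniformly for }0\le t=o(\sqrt n),
\end{equation}
and stated a Bahadur-Rao type expansion. His arguments use the fact that $nF_n(x)$ is binomial.

Less is known under dependence. Lahiri and Sun \cite{LS} obtained the Berry-Esseen rate $n^{-1/2}$ for sample quantiles under approximate strong mixing and Markov conditions with polynomial exponents above $12$. For linear processes, Bahadur representations are given by Wu \cite{Wu} and Kulik \cite{Ku}, and limit theorems for nonlinear functionals in \cite{HH,CH,DMPU}.

The results closest to (\ref{fan}) that we know of concern partial sums. Kontoyiannis and Meyn \cite{KM} proved exact large deviations near the mean for bounded functionals of geometrically ergodic Markov chains. The martingale expansion of Fan, Grama and Liu \cite{FGL} has an additional factor $\ln n$ and requires a nearly deterministic quadratic characteristic. Recently, Jirak \cite{Ji} obtained the relative error $O((1+t^3)/\sqrt n)$ for general Bernoulli shifts. For sums of indicators, his Theorem 2.7 gives a range of order $n^{1/6}$ under geometric decay of dependence, and his Theorem 2.10 gives a range of order $\sqrt{\ln n}$ under sufficiently fast polynomial decay. His Theorem 2.3 has a wider range, but it measures dependence in an exponential Orlicz norm. For indicators, this forces the coupling probabilities to decay faster than geometrically.

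We prove that (\ref{fan}) holds for short memory linear processes, with no loss in the error or in the range. The coefficients may decay like $k^{-\beta}$ for any $\beta>1$. In the geometric case, which includes causal ARMA models, any positive moment of the innovations is enough. We also sharpen the error term and determine exact large deviation asymptotics.

Section \ref{sec2} contains the statements and comments on them. Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

Let $(\varepsilon_j)_{j\in\mathbf Z}$ be i.i.d.\ with density $g$, and let $G:\RR\to\RR$ be nondecreasing. We consider
\begin{equation}\label{model}
X_i=G(Z_i),\qquad Z_i=\sum_{k\ge0}a_k\varepsilon_{i-k},\qquad a_0=1 .
\end{equation}
Let $(\alpha_k)_{k\ge0}$ be a nonincreasing sequence with $|a_k|\le\alpha_k$, and set
$$\eta(y)=\sum_{k\ge0}\min\{1,\alpha_k(1+|y|)\}.$$
Roughly, $\eta(y)$ counts the observations disturbed by an innovation of size $y$. Our conditions are as follows.
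\begin{itemize}
\item[(A1)] $\sum_k\alpha_k<\infty$.
\item[(A2)] $\EE\exp\{\lambda\eta(\varepsilon_0)\}<\infty$ for some $\lambda>0$.
\item[(A3)] $g$ has a bounded fourth derivative, and the continuous density $f_Z$ of $Z_0$ is positive at the $p$-th quantile $z_p$ of $Z_0$.
\end{itemize}
Under (A2) the series in (\ref{model}) converges a.s. The second part of (A3) is automatic if $g>0$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the model and on $p$, but not on $n$, $t$ or $x$.

Our first result is the Cram\'er type moderate deviation theorem.

\begin{theorem}\label{th1}
Assume (A1)--(A3). Suppose that, near $x_p$, $F$ has a density $f$ with bounded derivative, and that $f(x_p)>0$. Then $c\le\sigma_n\le C$, and for all large $n$ and all $0\le t\le c\sqrt n$,
\begin{equation}\label{main}
\bigg|\ln\frac{\PP(\pm R_n\ge t)}{1-\Phi(t)}\bigg|\le C\,\frac{1+t^3}{\sqrt n}.
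\end{equation}
\end{theorem}

\begin{remark}\rm
Three comments are in order.
\begin{enumerate}
\item Take $a_k=\alpha_k=0$ for $k\ge1$, standard normal innovations and $G=F^{-1}\circ\Phi$. Then (A1)--(A3) hold and $(X_i)$ is an arbitrary i.i.d.\ sequence. So Theorem \ref{th1} contains (\ref{fan}), with no additional assumption on $F$.

\item Let $\sigma^2=\lim\sigma_n^2$ be the long-run variance. If $\alpha_k=C(k+1)^{-\beta}$ with $\beta\ge3/2$, or if $\alpha_k$ is geometric, then $\sigma_n$ may be replaced by $\sigma$. Indeed, decomposing the indicators into martingale differences bounds their covariance at lag $k$ by $C\|1\wedge\alpha_k(1+|\varepsilon_0|)\|_2$. In both cases this is $O(k^{-3/2})$, whence $\sigma_n-\sigma=O(n^{-1/2})$.

\item Summability cannot be dropped. Take normal innovations and $a_k\ge0$ with $\sum a_k^2<\infty=\sum a_k$. The Hermite expansion of the indicator shows that $\sigma_n\to\infty$ and $\sigma_n=o(\sqrt n)$. Thus $t_n=\sqrt nf_Z(z_p)/\sigma_n$ tends to infinity and is $o(\sqrt n)$. The event $\{R_n\ge t_n\}$ for $G(z)=z$ equals the event $\{R_n\ge(e-1)t_n\}$ for $G(z)=e^z$. Hence (\ref{fan}) fails for at least one of these two models.
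\end{enumerate}
\end{remark}

Exponentiating (\ref{main}) for $t\le n^{1/6}$, and using monotonicity for larger $t$, gives the next statement.

\begin{corollary}
Under the conditions of Theorem \ref{th1},
$$\frac{\PP(\pm R_n\ge t)}{1-\Phi(t)}=1+O\Big(\frac{1+t^3}{\sqrt n}\Big)$$
uniformly for $0\le t\le n^{1/6}$, and $\sup_t|\PP(R_n\le t)-\Phi(t)|=O(n^{-1/2})$.
\end{corollary}

The cubic term in the error disappears when the Gaussian exponent is replaced by
\begin{equation}\label{rate}
\Lambda_n(x)=\sup_{\theta\in\RR}\Big\{\theta p-\frac1n\ln\EE e^{\theta nF_n(x)}\Big\}.
\end{equation}
The resulting formula needs no regularity of $F$.

\begin{theorem}\label{th2}
Assume (A1)--(A3). Uniformly over all $x$ with $0\le F(x)-p\le c$,
$$\PP(x_{n,p}>x)=\Big(1-\Phi\big(\sqrt{2n\Lambda_n(x)}\,\big)\Big)\Big[1+O\Big(|F(x)-p|+\frac1{\sqrt n}\Big)\Big].$$
The same formula holds for $\PP(x_{n,p}\le x)$, uniformly over $0\le p-F(x)\le c$.
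\end{theorem}

In the setting of Theorem \ref{th1}, this relative error is $O((1+t)/\sqrt n)$, as in the Cram\'er-Petrov theorem for independent sums \cite{Cr,Pe}.

We next show that (A2) is exactly the right condition in the two standard cases. We write $u_k\asymp v_k$ if $c\le u_k/v_k\le C$ for all $k$.

\begin{theorem}\label{th3}
Let $G(z)=z$. Assume that the series in (\ref{model}) converges a.s.\ and that (A3) holds.
\begin{enumerate}
\item[(i)] If $a_k\asymp(k+1)^{-\beta}$ with $\beta>1$, the conclusion of Theorem \ref{th1} holds if and only if $\EE\exp\{\lambda|\varepsilon_0|^{1/\beta}\}<\infty$ for some $\lambda>0$.
\item[(ii)] If $a_k\asymp\varrho^k$ with $0<\varrho<1$, it holds if and only if $\EE|\varepsilon_0|^\lambda<\infty$ for some $\lambda>0$.
\end{enumerate}
\end{theorem}

Finally we turn to Bahadur-Rao type large deviations. Let $\theta_n$ be the maximizer in (\ref{rate}), and put
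$$\tau_n=|\theta_n|,\qquad \tilde\sigma_n^2=\frac1n\,\frac{d^2}{d\theta^2}\ln\EE e^{\theta nF_n(x)}\Big|_{\theta=\theta_n}.$$
The proofs show that $\tau_n\asymp|F(x)-p|$ and $\tilde\sigma_n\asymp1$ when $0<|F(x)-p|\le c$.

\begin{theorem}\label{th4}
Assume (A1)--(A3) and $\alpha_k=o(1/(k\ln k))$. For each fixed $x$ with $0<F(x)-p\le c$,
$$\PP(x_{n,p}>x)=\frac{e^{-\tau_n(np-\lceil np\rceil+1)}}{1-e^{-\tau_n}}\;\frac{e^{-n\Lambda_n(x)}}{\tilde\sigma_n\sqrt{2\pi n}}\,\big[1+o(1)\big],\qquad n\to\infty.$$
For each fixed $x$ with $0<p-F(x)\le c$,
$$\PP(x_{n,p}\le x)=\frac{e^{-\tau_n(\lceil np\rceil-np)}}{1-e^{-\tau_n}}\;\frac{e^{-n\Lambda_n(x)}}{\tilde\sigma_n\sqrt{2\pi n}}\,\big[1+o(1)\big],\qquad n\to\infty.$$
\end{theorem}

For i.i.d.\ samples, $\tau_n=\tau$ and $\Lambda_n$ do not depend on $n$, and $\tilde\sigma_n^2=p(1-p)$. Theorem \ref{th4} then reduces to the lattice case of Bahadur and Rao \cite{BR}, which is valid whenever $F(x)\notin\{0,p,1\}$. For models driven by a geometrically ergodic Markov chain, it is a result of the type proved in \cite{KM}. Under dependence we make no claim for $|F(x)-p|>c$.

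Theorem 2.2 of \cite{Fan} has $1/\tau$ in place of the first fraction, because its proof applies the non-lattice formula to a binomial variable. That statement needs correction. For example, when $p=1/2$ and $n$ is even, the ratio of the true upper tail to the expression given there tends to $\tau/(e^\tau-1)=1-\tau/2+O(\tau^2)$. The same example shows that the term $|F(x)-p|$ in Theorem \ref{th2} has optimal order. Taking $F(x)=1/2$ shows the same for the term $n^{-1/2}$.

\section{Proofs of Theorems}\label{sec3}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

We use Cram\'er's conjugate measures \cite{Cr}, and two estimates are needed. The first bounds the derivatives of the conditional cumulant function at real arguments. It uses the smoothing effect of the latest innovation, as in \cite{HH,Wu}, and a norm similar to those of high temperature lattice models \cite{Gr}. The second is a Berry-Esseen bound under the conjugate measure. It follows Bolthausen's form of the Lindeberg method \cite{Bo}, with a conditional Edgeworth term added to remove the factor $\ln n$.

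Throughout, $\FF_j=\sigma(\varepsilon_l,l\le j)$ and $\eta_j=\eta(\varepsilon_j)$. The index $i$ always belongs to $\{1,\dots,n\}$. Note that $\eta$ is Lipschitz and $\eta\ge1$.

\begin{lemma}\label{lem1}
There is a nonincreasing sequence $\rho_k\in[0,1]$ with $\sum_k\rho_k\le3$ such that
$$1\wedge\alpha_k(1+|y|)\le\rho_k\,\eta(y)^3\quad\text{for all }y.$$
In particular, $|a_k|\le C\rho_k$. Moreover, $|g^{(r)}(y)|\le Ce^{-\lambda\eta(y)/5}$ for $0\le r\le3$.
\end{lemma}

\Proof
Let $d_k(y)=1\wedge\alpha_k(1+|y|)$ and $\rho_k=\sup_yd_k(y)/\eta(y)^3$. All the $d_k$ are nondecreasing in $|y|$, so $\sum_k\sup\{d_k(y):m\le\eta(y)<m+1\}\le m+1$. Hence $\sum_k\rho_k\le\sum_{m\ge1}(m+1)m^{-3}<3$.

By (A2), $\int_y^{y+1}g\le Ce^{-\lambda\eta(y)}$. Taylor's formula and the equivalence of norms on cubic polynomials give $h^{r+1}|g^{(r)}(y)|\le C(\int_y^{y+h}g+h^5)$ for $0<h\le1$. Take $h=e^{-\lambda\eta(y)/5}$. \hfill\qed

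\medskip
Let $\mathcal W=(\RR\times[-1,1])^n$, with points $w=(z_i,s_i)_{i\le n}$. For a function $H$ on $\mathcal W$ and a tuple $I=(i_1,\dots,i_r)$ of length $|I|=r$, let $[H]_I$ be the least constant such that
$$|\nabla_1\cdots\nabla_rH|\le[H]_I\prod_{q=1}^r(1\wedge|h_q|).$$
Here $\nabla_q$ is any difference operator of step $h_q$ in one of the variables $z_{i_q},s_{i_q}$, and all evaluation points lie in $\mathcal W$. Entries of $I$ may repeat, and $[H]_\emptyset=\sup|H|$. For a symmetric nonnegative function $b$ of tuples, put
$$\|b\|=\max_{1\le r\le4}\ \max_i\sum_{|I|=r,\ i_1=i}b(I).$$

These seminorms obey a chain rule. The $2^r$ evaluation points are indexed by $\{0,1\}^r$. Let $\tilde u$ be the multi-affine extension to $[0,1]^r$ of the values of a function $u$ at these points. For $B\subset\{1,\dots,r\}$ and $I_B=(i_q)_{q\in B}$, we have $|\partial_B\tilde u|\le[u]_{I_B}\prod_{q\in B}(1\wedge|h_q|)$. Also $\nabla_1\cdots\nabla_r\psi(u)=\int_{[0,1]^r}\partial_1\cdots\partial_r\psi(\tilde u)$ for smooth $\psi$. Therefore, for $r\le4$,
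\begin{equation}\label{chain}
[\psi(u)]_I\le C\|\psi\|_{C^4}\sum_\Pi\prod_{B\in\Pi}[u]_{I_B},
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\dots,r\}$. The function $u$ may be vector valued, and the norm of $\psi$ is taken on a convex set containing its range.

For $\theta_0\in(0,1]$ and $-\infty\le j\le n$, define
$$H_j(w)=\ln\EE\exp\Big\{\theta_0\sum_{i>j}s_i\,\one\Big(\sum_{j<l\le i}a_{i-l}\varepsilon_l\le z_i\Big)\Big\}.$$

\begin{lemma}\label{lem2}
There are $0<\delta\le1\wedge(\lambda/20)$ and $\theta_0\in(0,1]$ such that $\|[H_j]\|\le\delta$ for all $n$ and all $-\infty\le j\le n$.
\end{lemma}

\Proof
In this proof the constants do not depend on $\delta$ or $\theta_0$. We show by downward induction on $j$ that $b(I)=\max_{j\le l\le n}[H_l]_I$ satisfies $\|b\|\le\delta$. This holds for $j=n$, since $H_n=0$. Assume it for some $j$, and let $j\le l\le n$.

For $0\le|I|\le3$ put
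$$b_l(I)=\sum_{q=1}^{4-|I|}\ \sum_{k_1,\dots,k_q>l}\rho_{k_1-l}\,b(I,k_1,\dots,k_q),\qquad \bar b_l(I)=\sum_\Pi\prod_{B\in\Pi}b_l(I_B),$$
where $k_1,\dots,k_q\in\{1,\dots,n\}$ and $\bar b_l(\emptyset)=1$. Since $b$ is symmetric and $\sum\rho_k\le3$,
\begin{equation}\label{schur}
\sum_{|I|=r}b_l(I)\le12\delta\quad(0\le r\le3),\qquad \sum_l\sum_{|I|=r,\ i_1=i}b_l(I)\le12\delta\quad(1\le r\le3).
\end{equation}
Let $w^{l,y}$ be obtained from $w$ by replacing $z_i$ with $z_i-a_{i-l}y$ for all $i>l$. Conditioning on $\varepsilon_l$ gives
\begin{equation}\label{rec}
H_{l-1}(w)=\ln\int\exp\{\theta_0s_l\one(y\le z_l)+H_l(w^{l,y})\}\,g(y)\,dy,
\end{equation}
where the indicator term is absent if $l\le0$. Put $D_l(w,y)=H_l(w^{l,y})-H_l(w)$. Changing the $z_i$ one at a time, we get
\begin{equation}\label{D1}
|D_l(w,y)|\le\delta\eta(y),\qquad [D_l(\cdot,y)]_I\le\eta(y)^3\,b_l(I)\quad(|I|\le3).
\end{equation}
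The difference quotients of $H_l$ of order at most four are bounded, so $H_l$ is $C^3$ in $(z_i)$. Since $|a_k|\le C\rho_k\le C$,
\begin{equation}\label{D2}
[\partial_y^qD_l(\cdot,y)]_I\le C\,b_l(I)\qquad(q\ge1,\ q+|I|\le3).
\end{equation}
We now bound $[H_{l-1}]_I$ for $1\le|I|=r\le4$. It vanishes if $\min I<l$, so two cases remain.

\emph{Case 1: $\min I>l$.} The pair $(z_l,s_l)$ is the same at all evaluation points. In (\ref{rec}), replace $H_l(w^{l,y})$ by its multi-affine extension $\tilde H(\cdot,y)$. The derivative $\partial_1\cdots\partial_r$ of the right side is then the sum, over $\Pi$, of the joint cumulants of $(\partial_B\tilde H)_{B\in\Pi}$. These are taken with respect to the normalized integrand, which is at most $Ce^{\delta\eta}g$ by (\ref{D1}).

The partition with one block gives an average of $\partial_1\cdots\partial_r\tilde H$ and contributes at most $[H_l]_I$. Cumulants of order at least two are unchanged when constants are subtracted, so in the other terms $\tilde H$ can be replaced by $\tilde D_l$. Integrating over $[0,1]^r$ and using (\ref{D1}) and (A2), we obtain
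\begin{equation}\label{case1}
[H_{l-1}]_I\le[H_l]_I+C\sum_{|\Pi|\ge2}\prod_{B\in\Pi}b_l(I_B).
\end{equation}

\emph{Case 2: $\min I=l$.} For a subtuple $J$ of $I$, let $J'$ consist of its entries larger than $l$. Thus $|J'|\le3$. Put
$$U_0=\int e^{D_l(w,y)}g(y)\,dy,\qquad U_1=\int_{-\infty}^{z_l}e^{D_l(w,y)}g(y)\,dy.$$
Then $c\le U_0\le C$, $0\le U_1\le U_0$, and
$$H_{l-1}=H_l+\ln U_0+\psi(s_l,U_0,U_1),\qquad\psi=\ln\Big(1+(e^{\theta_0s_l}-1)\frac{U_1}{U_0}\Big).$$
The first two terms do not depend on $(z_l,s_l)$, so they do not contribute to $[H_{l-1}]_I$.

Apply to $e^{D_l(\cdot,y)}g(y)$ the differences belonging to $J'$, divide by their factors $1\wedge|h_q|$, and call the result $k(y)$. By (\ref{chain}), (\ref{D1}) and (\ref{D2}),
$$|k^{(q)}(y)|\le C\,\bar b_l(J')\,\eta(y)^9e^{\delta\eta(y)}\max_{q'\le q}|g^{(q')}(y)|,\qquad 0\le q\le3-|J'|.$$
By (A2) and Lemma \ref{lem1}, the function $z\mapsto\int_{-\infty}^zk$ and its derivatives up to order $4-|J'|$ are bounded by $C\bar b_l(J')$. This controls the remaining differences, which are in $z_l$ or $s_l$, and gives $[U_0]_J+[U_1]_J\le C\bar b_l(J')$. The same bound is trivially true for the function $s_l$. Since $\|\psi\|_{C^4}\le C\theta_0$, (\ref{chain}) yields
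\begin{equation}\label{case2}
[H_{l-1}]_I\le C\theta_0\,\bar b_l(I').
\end{equation}

Combining (\ref{case1}) and (\ref{case2}) over all $l\ge j$, we find
$$\max_{j-1\le l\le n}[H_l]_I\le C\theta_0\sum_{l=j}^n\one(\min I=l)\,\bar b_l(I')+C\sum_{l=j}^n\sum_{|\Pi|\ge2}\prod_{B\in\Pi}b_l(I_B).$$
Sum this over all $I$ of length $r$ with $i_1=i$. In the last term, apply the second bound of (\ref{schur}) to the block containing $1$, and the first bound to the other blocks. The result is at most $C\delta^2$. In the first term, either $l=i$, and the sum over $I'$ is bounded by the first part of (\ref{schur}), or $i_1$ is an entry of $I'$, and we argue as for the last term.

The total is at most $C_1(\theta_0+\delta^2)$. Choosing $\delta\le1/(2C_1)$ and $\theta_0\le\delta/(2C_1)$ closes the induction. Finally, the $Z_i$ have no atoms, so $H_j\to H_{-\infty}$ pointwise and the bound passes to the limit. \hfill\qed

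\medskip
Fix $\delta$ and $\theta_0$ from now on. For $|\theta|<\theta_0$ and $\mathbf z=(z_i)$, write $H_j(\mathbf z,\theta)$ for the value of $H_j$ when all $s_i=\theta/\theta_0$. Primes and superscripts $(r)$ on cumulant functions denote derivatives in $\theta$. Let $m_j=\min(n,n-j)$ be the number of indices $i>j$. Lemma \ref{lem2} gives, for $0\le r\le3$,
\begin{equation}\label{reg}
|H_j^{(r)}(\mathbf z,\theta)|\le Cm_j,\qquad|H_j^{(r)}(\mathbf z,\theta)-H_j^{(r)}(\bar{\mathbf z},\theta)|\le C\sum_{i>j}1\wedge|z_i-\bar z_i|.
\end{equation}

For a level $z\in\RR$, define
$$S=S(z)=\sum_{i=1}^n\one(Z_i\le z),\qquad K=K(\theta,z)=\ln\EE e^{\theta S},\qquad d\PP_\theta=e^{\theta S-K}d\PP.$$
The case $j=-\infty$ of (\ref{reg}) applies to $K$. Put $\zeta_{i,j}=\sum_{l\le j}a_{i-l}\varepsilon_l$ for $i>j$, and $\xi_i=z-\zeta_{i,i-1}$, so that $\{Z_i\le z\}=\{\varepsilon_i\le\xi_i\}$. By independence,
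$$K_j(\theta):=\ln\EE[e^{\theta S}\,|\,\FF_j]=\theta\sum_{i\le j}\one(Z_i\le z)+H_j\big((z-\zeta_{i,j})_{i>j},\theta\big).$$
The variables $M_j=K_j'(\theta)$, $V_j=K_j''(\theta)$ and $W_j=K_j'''(\theta)$ are the first three cumulants of $S$ given $\FF_j$ under $\PP_\theta$. By (\ref{reg}), $V_j+|W_j|\le Cm_j$.

By (\ref{rec}),
$$K_j-K_{j-1}=Q_j(\varepsilon_j)-\ln\int e^{Q_j(y)}g(y)\,dy,\qquad Q_j(y)=\theta\one(y\le\xi_j)+D_j(w,y).$$
Here $w$ has coordinates $(z-\zeta_{i,j-1},\theta/\theta_0)$, and the indicator is absent for $j\le0$. Under $\PP_\theta$, the conditional density of $\varepsilon_j$ given $\FF_{j-1}$ is proportional to $e^{Q_j}g$. It lies between $ce^{-\delta\eta}g$ and $Ce^{\delta\eta}g$. In particular it is bounded, and
\begin{equation}\label{mom}
\EE_\theta[\eta_j^q\,|\,\FF_{j-1}]\le C_q\qquad(q\ge1).
\end{equation}
Let $\bar\rho_j=\sum_{i\ge j}\rho_{i-j}$, so that $\bar\rho_j\le3$ and $\sum_{j\le n}\bar\rho_j\le3n$. By (\ref{reg}) and Lemma \ref{lem1}, the first three $\theta$-derivatives of $Q_j(y)$ are bounded by $C\bar\rho_j\eta(y)^3$. Hence
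\begin{equation}\label{inc}
|M_j-M_{j-1}|+|V_j-V_{j-1}|+|W_j-W_{j-1}|\le C\bar\rho_j\eta_j^3 .
\end{equation}
With $\kappa=2C_3$, where $C_3$ is taken from (\ref{mom}), define the events
$$\mathcal B_{j,d}=\Big\{\sum_{l=j-d+1}^j\eta_l^3>\kappa\big(d+\sqrt{m_j}\big)\Big\},\qquad d\ge1.$$

\begin{lemma}\label{lem3}
There are constants $c_0>0$ and $m_*\ge1$ such that, if $|\theta|\le c_0$ and $|z-z_p|\le c_0$, then $K''\ge cn$. Moreover, $V_j\ge cm_j$ outside $\bigcup_d\mathcal B_{j,d}$ whenever $m_j\ge m_*$.
\end{lemma}

\Proof
First let $\theta=0$. Given $\FF_{i-1}$, the increment $M_i-M_{i-1}$ is $\one(\varepsilon_i\le\xi_i)$ plus a $C$-Lipschitz function of $\varepsilon_i$, by (\ref{reg}). For a small constant $h$, its values on $(\xi_i-h,\xi_i]$ therefore exceed those on $(\xi_i,\xi_i+h]$ by at least $1/2$. So its conditional variance is at least $v(\xi_i)$, where
$$v(u)=\frac14\int_{u-h}^ug\cdot\int_u^{u+h}g .$$
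The function $v$ is continuous, and positive wherever $g$ is. At $z=z_p$ we have $\EE g(\xi_i)=f_Z(z_p)>0$. Thus $\EE v(\xi_i)\ge c$ for $z$ near $z_p$. By orthogonality of martingale increments, $K''(0,z)\ge cn$ and $\EE K_j''(0)\ge cm_j$. As $|K'''|\le Cn$, the first claim follows.

Let $m=m_j$ and $T_j=\sum_{i>j}1\wedge|\zeta_{i,j}|$. By (\ref{reg}), $K_j''(0)$ is within $CT_j$ of the constant $H_j''((z,\dots,z),0)$. Consequently,
$$V_j\ge cm-C(T_j+\EE T_j)-C|\theta|m.$$
Now $T_j\le\sum_{i>j}\sum_{l\le j}\rho_{i-l}\eta_l^3$. Since $\rho_k$ is nonincreasing, summation by parts shows that, outside $\bigcup_d\mathcal B_{j,d}$,
$$T_j\le\kappa\Big(3\sqrt m+\sum_{s=1}^m\sum_{k\ge s}\rho_k\Big).$$
The right side also bounds $\EE T_j$, and it is $o(m)$ as $m\to\infty$. \hfill\qed

\begin{lemma}\label{lem4}
If $|\theta|\le c_0$ and $|z-z_p|\le c_0$, then
$$\Delta:=\sup_y\Big|\PP_\theta(S\le y)-\Phi\Big(\frac{y-K'}{\sqrt{K''}}\Big)\Big|\le\frac C{\sqrt n}.$$
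\end{lemma}

\Proof
\emph{Step 1: a concentration bound.} Let $j<n$ and $\ell\ge\sqrt{m_j}$. By Chebyshev's inequality, $\PP_\theta(|S-M_j|\le C\ell\,|\,\FF_j)\ge1/2$. Since $K''\ge cn$, it follows that $M_j$ lies in any given interval of length $\ell$ with probability at most $C(\ell/\sqrt n+\Delta)$. Summing over adjacent intervals gives
\begin{equation}\label{anti}
\EE_\theta\Big(1+\frac{(y-M_j)^2}{\ell^2}\Big)^{-1}\le C\Big(\frac\ell{\sqrt n}+\Delta\Big).
\end{equation}

\emph{Step 2: one Lindeberg step.} Fix $y$, and let $L\ge\sqrt{m_*}$. The constants below do not depend on $L$. Write $\Phi_v(u)=\Phi(u/\sqrt v)$ and $\partial=\partial/\partial u$, and set
$$\Psi_j=\Big(1-\frac{W_j}6\,\partial^3\Big)\Phi_{V_j+L^2}(y-M_j).$$
Fix $j<n$, and put $m=m_j$, $u=y-M_j$ and $v=V_j+L^2$. Let $A_1,A_2,A_3$ be the increments of $M,V,W$ from $j$ to $j+1$. Differentiating $\EE[e^{K_{j+1}-K_j}|\FF_j]=1$ three times in $\theta$ gives the Bartlett identities (cf.\ \cite{My})
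\begin{equation}\label{bart}
\EE_\theta[A_1|\FF_j]=\EE_\theta[A_1^2+A_2|\FF_j]=\EE_\theta[A_1^3+3A_1A_2+A_3|\FF_j]=0.
\end{equation}

For $0\le s\le1$, let $\phi(s)=\Phi_{v+s^2A_2}(u-sA_1)$. The variance $v+s^2A_2$ lies between $v$ and $V_{j+1}+L^2$, so it is at least $1$. By (\ref{inc}), it is within a factor $C\eta_{j+1}^3$ of $v$. Hence, for $1\le r\le9$,
$$|\partial^r\phi(s)|\le C\eta_{j+1}^C\,v^{-r/2}(1+u^2/v)^{-1}.$$
By the heat equation, $d\phi/ds=(-A_1\partial+sA_2\partial^2)\phi$. So, for $k\ge1$, $d^k\phi/ds^k$ is a combination of the $\partial^r\phi$ with $k\le r\le2k$, and each term has a factor $A_1$ or $A_2$. Put $\mathcal R_r=\bar\rho_{j+1}\eta_{j+1}^Cv^{-r/2}(1+u^2/v)^{-1}$. Taylor's formula in $s$ gives
\begin{align*}
\phi(1)&=\Big(1-A_1\partial+\frac{A_1^2+A_2}2\partial^2-\frac{A_1^3+3A_1A_2}6\partial^3\Big)\Phi_v(u)+O(\mathcal R_4),\\
A_3\,\partial^3\phi(1)&=A_3\,\partial^3\Phi_v(u)+O(\mathcal R_4),\\
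\partial^3\phi(1)&=\Big(1-A_1\partial+\frac{A_1^2+A_2}2\partial^2\Big)\partial^3\Phi_v(u)+O(\mathcal R_6).
\end{align*}
Since $\Psi_{j+1}=\phi(1)-\frac16(A_3+W_j)\partial^3\phi(1)$, we conclude from (\ref{bart}) and (\ref{mom}) that
\begin{equation}\label{step}
\big|\EE_\theta[\Psi_{j+1}|\FF_j]-\Psi_j\big|\le C\bar\rho_{j+1}\,(v^{-2}+mv^{-3})\,(1+u^2/v)^{-1}.
\end{equation}

\emph{Step 3: averaging.} Let $\ell_j^2=m+L^2$. If $m\le L^2$, or if no $\mathcal B_{j,d}$ occurs, then $c\ell_j^2\le v\le C\ell_j^2$ by Lemma \ref{lem3}. By (\ref{anti}), these cases contribute at most
\begin{equation}\label{avg}
C\bar\rho_{j+1}\big(\ell_j^{-3}n^{-1/2}+\ell_j^{-4}\Delta\big)
\end{equation}
to the expectation of (\ref{step}).

It remains to treat $m>L^2$ on the events $\mathcal B_{j,d}$. There we bound (\ref{step}) by $C\bar\rho_{j+1}m(1+u^2)^{-1}$. On $\mathcal B_{j,d}$, the sum of the $d$ martingale differences $\eta_l^3-\EE_\theta[\eta_l^3|\FF_{l-1}]$ exceeds $\kappa(d+\sqrt m)/2$. So Burkholder's inequality and (\ref{mom}) give, for every $q$,
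$$\PP_\theta(\mathcal B_{j,d}\,|\,\FF_{j-d})\le C(q)\,(d+\sqrt m)^{-2q}.$$
Moreover, $\EE_\theta[(M_j-M_{j-d})^4|\FF_{j-d}]\le Cd^4$ by (\ref{inc}), and
$$\frac1{1+u^2}\le2\,\frac{1+(M_j-M_{j-d})^2}{1+(y-M_{j-d})^2}.$$
Apply the Cauchy-Schwarz inequality given $\FF_{j-d}$, and then (\ref{anti}) at time $j-d$ with $\ell^2=m+d$. This yields
$$\EE_\theta\frac{\one(\mathcal B_{j,d})}{1+u^2}\le C(q)\,\frac{d^2\sqrt{m+d}}{(d+\sqrt m)^{q}}\,\big(n^{-1/2}+\Delta\big).$$
For large $q$, the sum over $d$ is at most $Cm^{-3}(n^{-1/2}+\Delta)$. Since $\ell_j^2\le2m$ here, (\ref{avg}) bounds $|\EE_\theta\Psi_{j+1}-\EE_\theta\Psi_j|$ in all cases.

\emph{Step 4: summation.} For $0\le j<n$ we have $\ell_j^2=n-j+L^2$. For $j<0$ we have $\ell_j^2=n+L^2$, and we use $\sum\bar\rho_j\le3n$. Thus the sum of (\ref{avg}) over $j<n$ is at most $C(n^{-1/2}+\Delta/L^2)$.

At one end, $\Psi_n=\Phi((y-S)/L)$. As $j\to-\infty$, $(M_j,V_j,W_j)$ converges a.s.\ and boundedly to $(K',K'',K''')$, by backward martingale convergence and the zero-one law. Also $|K'''|(K'')^{-3/2}\le Cn^{-1/2}$. Let $N$ be standard normal, and let $\Gamma(y)$ be the difference inside the absolute value defining $\Delta$. We have proved that
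$$\sup_y|\EE\,\Gamma(y-LN)|\le C(n^{-1/2}+\Delta/L^2).$$
Now $\Gamma(y+s)\ge\Gamma(y)-s/\sqrt{K''}$ for $s\ge0$, and $\PP(|N|\le2)>0.95$. Take $y_0$ with $|\Gamma(y_0)|$ close to $\Delta$, and $y=y_0\pm2L$ according to the sign of $\Gamma(y_0)$. This shows that the left side is at least $0.9\Delta-4L/\sqrt{K''}$. Hence $\Delta\le CLn^{-1/2}+C\Delta/L^2$, and a large constant $L$ gives the lemma. \hfill\qed

\medskip
We can now prove Theorem \ref{th2}. Let $\gamma=F(x)-p$, with $|\gamma|$ small. The set $\{G\le x\}$ is a half-line. If $z$ is its endpoint, then $nF_n(x)=S(z)$ a.s.\ and $\PP(Z_0\le z)=F(x)$. By (A3), $|z-z_p|\le C|\gamma|$.

We have $K'(0,z)=np+n\gamma$, and $cn\le K''\le Cn$ for $|\theta|\le c_0$. So the root $\theta=\theta_n$ of $K'(\theta,z)=np$ has the sign of $-\gamma$, and $c|\gamma|\le|\theta|\le C|\gamma|$. Expanding $K(0,z)=0$ and $K'(0,z)$ around $\theta$, and using (\ref{reg}), we get
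\begin{equation}\label{Lam}
2n\Lambda_n(x)=\theta^2K''(\theta,z)\,[1+O(|\gamma|)]=\frac{n^2\gamma^2}{K''(0,z_p)}\,[1+O(|\gamma|)].
\end{equation}

Suppose $\gamma\ge0$, so that $\theta=-\tau_n$. Then
$$\PP(x_{n,p}>x)=\PP(S<np)=e^{-n\Lambda_n(x)}\,\EE_\theta\big[e^{\tau_n(S-np)}\one(S<np)\big].$$
The function of $S$ in the last expectation has total variation at most $2$. By Lemma \ref{lem4}, the expectation equals $\mu(b)+O(n^{-1/2})$, where $b=\tau_n\sqrt{K''(\theta,z)}\le C\sqrt n\,|\gamma|$ and
$$\mu(b)=e^{b^2/2}(1-\Phi(b))=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-bu-u^2/2}\,du.$$
We have $\mu(b)\ge c(1+b)^{-1}$ and $|\mu'(b)|\le C(1+b)^{-2}$. Together with (\ref{Lam}), this gives
$$\mu(b)+O(n^{-1/2})=\mu\big(\sqrt{2n\Lambda_n(x)}\,\big)\,\big[1+O(|\gamma|+n^{-1/2})\big],$$
which is the first claim of Theorem \ref{th2}. For $\gamma\le0$, the same computation applies to
$$\PP(x_{n,p}\le x)=e^{-n\Lambda_n(x)}\,\EE_\theta\big[e^{-\tau_n(S-np)}\one(S\ge np)\big].$$

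Under the conditions of Theorem \ref{th1}, $F(x_p)=p$. Hence $n\sigma_n^2=K''(0,z_p)$ and $c\le\sigma_n\le C$. Take $x=x_p\pm t\sigma_n/(\sqrt nf(x_p))$. Then $\gamma=\pm t\sigma_nn^{-1/2}[1+O(t/\sqrt n)]$, and (\ref{Lam}) gives
$$\sqrt{2n\Lambda_n(x)}=t+O(t^2/\sqrt n).$$
Since $F$ is continuous at $x$, we have $\PP(x_{n,p}=x)=0$. The derivative of $\ln(1-\Phi(u))$ is $O(1+u)$ for $u\ge0$. Therefore, for large $n$ and $0\le t\le c\sqrt n$, Theorem \ref{th2} yields
$$\ln\frac{\PP(\pm R_n\ge t)}{1-\Phi(t)}=O\Big(\frac{(1+t)t^2}{\sqrt n}\Big)+O\Big(\frac{1+t}{\sqrt n}\Big).$$
This proves Theorem \ref{th1}. \hfill\qed

\subsection{Proof of Theorem \ref{th3}}

For $\alpha_k=C(k+1)^{-\beta}$ we have $\eta(y)\le C(1+|y|)^{1/\beta}$. For $\alpha_k=C\varrho^k$ we have $\eta(y)\le C\ln(2+|y|)$. So the stated moment conditions imply (A2). Then $g'$ is bounded by Lemma \ref{lem1}, hence so is $f'=f_Z'$, and Theorem \ref{th1} applies.

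Conversely, assume the conclusion of Theorem \ref{th1}. Taking $t$ to be a small multiple of $\sqrt n$ gives $\PP(|x_{n,p}-x_p|\ge1)\le Ce^{-cn}$.

Let $p_*=\min(p,1-p)$ and $Z_i^*=Z_i-a_i\varepsilon_0$. The family $(Z_i^*)$ is tight and independent of $\varepsilon_0$. Choose $b$, independent of $n$, with $\PP(|Z_i^*|>b)\le p_*/2$ for all $i$. By Markov's inequality, with probability at least $1/2$ fewer than $np_*$ indices $i$ satisfy $|Z_i^*|>b$. If in addition $|\varepsilon_0|\min_ia_i>b+|x_p|+1$, then either $F_n(x_p+1)<p$ or $F_n(x_p-1)>p$. In both cases $|x_{n,p}-x_p|\ge1$. Hence
$$\PP\Big(|\varepsilon_0|>C\big/\min_{1\le i\le n}a_i\Big)\le Ce^{-cn}.$$
In case (i) this reads $\PP(|\varepsilon_0|>Cn^\beta)\le Ce^{-cn}$. In case (ii) it reads $\PP(|\varepsilon_0|>C\varrho^{-n})\le Ce^{-cn}$. These bounds give the required moments. \hfill\qed

\subsection{Proof of Theorem \ref{th4}}

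We need a local limit theorem under $\PP_\theta$. As in R\"ollin and Ross \cite{RR}, we combine a Berry-Esseen bound with a comparison of neighbouring point probabilities, obtained from a move that changes $S$ by one.

Since $\alpha_k=o(1/(k\ln k))$, we have $n\alpha_{\lceil\epsilon n/\ln n\rceil}\to0$ for every $\epsilon>0$. So we can choose positive integers $L_n=o(n/\ln n)$ and numbers $r_n>\alpha_{L_n}$ with $nr_n\to0$. Let
$$\mathcal N(z)=\big\{\min_i|Z_i-z|\le r_n\big\}.$$

\begin{lemma}\label{lem5}
There is $c_1\in(0,c_0]$ such that, for each small $h>0$,
$$|\PP_\theta(S=q)-\PP_\theta(S=q-1)|\le\frac{Ch}{\sqrt n}+\frac Ch\,\PP_\theta\big(S\in\{q-1,q\},\,\mathcal N(z)\big)+o(n^{-1/2}),$$
uniformly over integers $q$, $|\theta|\le c_1$ and $|z-z_p|\le c_1$. The constant $C$ does not depend on $h$.
\end{lemma}

\Proof
By (A3), there is a Lipschitz function $\chi:\RR\to[0,1]$, supported on a compact interval $\mathcal J\subset\{g>0\}$, with $\EE\chi(\xi_i)\ge2c_2>0$ for $z$ near $z_p$. Under $\PP$, the Doob martingale of $\sum_i\chi(\xi_i)$ has increments bounded by $C\min(\eta_j,\bar\rho_j\eta_j^3)$. By (A2), their conditional moment generating functions at a small argument $s$ are at most $\exp(Cs^2\bar\rho_j)$. Hence $\PP(\sum_i\chi(\xi_i)<c_2n)\le e^{-cn}$. Since $\PP_\theta\le e^{|\theta|n}\PP$, a bound of the same form holds under $\PP_\theta$ if $c_1$ is small.

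Let $n_*=\lfloor c_2n\rfloor$. Call $i$ \emph{active} if it is among the first $n_*$ indices with $\xi_i\in\mathcal J$. This property is $\FF_{i-1}$-measurable. Outside an event of exponentially small $\PP_\theta$-probability, exactly $n_*$ indices are active. Put
$$E_i^\pm=\{i\text{ is active},\ 0<\pm(\varepsilon_i-\xi_i)<h\},\qquad\omega_i^\pm=1/\PP_\theta(E_i^\pm|\FF_{i-1}),$$
with $\omega_i^\pm=0$ for inactive $i$. The function $\ln g$ is Lipschitz near $\mathcal J$, and $Q_i(y)-\theta\one(y\le\xi_i)$ is $C$-Lipschitz. Thus, for active $i$,
$$c/h\le\omega_i^\pm\le C/h,\qquad\omega_i^+=e^\theta\omega_i^-\,[1+O(h)].$$

Consider the reflection $\varepsilon_i\mapsto2\xi_i-\varepsilon_i$, with all other innovations fixed. Let $\mathcal C_i$ be the event that it changes $\one(Z_l\le z)$ for some $i<l\le n$. The reflection maps $E_i^-\setminus\mathcal C_i$ bijectively onto $E_i^+\setminus\mathcal C_i$. On this set it lowers $S$ by one, preserves $\omega_i^\pm$, and changes $g(\varepsilon_i)$ by a factor $1+O(h)$. It also multiplies $d\PP_\theta/d\PP$ by $e^{-\theta}$. Therefore, with
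$$T^\pm=\sum_i\omega_i^\pm\one(E_i^\pm),\qquad T_*^\pm=\sum_i\omega_i^\pm\one(E_i^\pm\cap\mathcal C_i),$$
we have
\begin{equation}\label{swap}
\EE_\theta\big[(T^--T_*^-)\one(S=q)\big]=[1+O(h)]\ \EE_\theta\big[(T^+-T_*^+)\one(S=q-1)\big].
\end{equation}
The difference between $T^\pm$ and the number of active indices is a sum of martingale differences bounded by $C/h$. By Azuma's inequality, $|T^\pm-n_*|\le hn_*$ outside an event of exponentially small probability.

On $E_i^\pm\cap\mathcal C_i$ there is $l>i$ with $|Z_l-z|\le2h\alpha_{l-i}$. If $2h\le1$ and $\mathcal N(z)$ fails, then necessarily $l-i<L_n$. So, outside $\mathcal N(z)$, we have $T_*^\pm\le\sum_{l=1}^nY_l$, where
$$Y_l=\sum_{i:\,0<l-i<L_n}\omega_i^\pm\,\one(E_i^\pm)\,\one\big(|Z_l-z|\le2h\alpha_{l-i}\big).$$
These variables are adapted, and $0\le Y_l\le b:=CL_n/h$. The conditional density of $\varepsilon_l$ is bounded, so $\sum_l\EE_\theta[Y_l|\FF_{l-1}]\le ChT^\pm$. The inequality $e^u\le1+2u$ on $[0,1]$ shows that
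$$\EE_\theta\exp\Big\{\frac1b\sum_l\big(Y_l-2\EE_\theta[Y_l|\FF_{l-1}]\big)\Big\}\le1.$$
Thus $\sum_lY_l\le ChT^\pm+hn_*$, except with probability $\exp(-ch^2n/L_n)=o(n^{-1/2})$.

We conclude that $T^\pm-T_*^\pm=n_*[1+O(h)]$ outside the union of $\mathcal N(z)$ and an event of probability $o(n^{-1/2})$. In all cases $0\le T^\pm-T_*^\pm\le Cn_*/h$. Insert these facts into (\ref{swap}), and use the bound $\PP_\theta(S=q)\le C/\sqrt n$, which follows from Lemma \ref{lem4}. \hfill\qed

\medskip
We now prove Theorem \ref{th4}. Fix $x$ with $0<F(x)-p\le c$, and let $z$ and $\theta=-\tau_n$ be as in the proof of Theorem \ref{th2}. From here on the constants may depend on $x$. In particular, $\tau_n$ is bounded away from zero.

Let $\epsilon_n=\sqrt{nr_n}\to0$. For $|z'-z|\le\epsilon_n/n$, let $\nu_{z'}$ be the law of $S(z')$ under the conjugate measure with level $z'$ and the same $\theta$. By (\ref{reg}), the values of $K,K',K''$ at $(\theta,z')$ and at $(\theta,z)$ differ by $o(1)$. Hence, uniformly in $q$ and $z'$,
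\begin{equation}\label{point}
\PP(S(z')=q)=[1+o(1)]\,e^{-n\Lambda_n(x)}e^{-\tau_n(np-q)}\,\nu_{z'}(q),\qquad\nu_{z'}(q)\le C/\sqrt n.
\end{equation}
In particular, $\PP(S(z')<np)\le Ce^{-n\Lambda_n(x)}/\sqrt n$.

Fix an integer $d\ge2$, and let $\mathcal Q=\{\lceil np\rceil-d,\dots,\lceil np\rceil-1\}$. For each $q$, the set $\{z':S(z')=q\}$ is an interval with no sample point in its interior. The part of it on which $\mathcal N(z')$ occurs therefore has length at most $2r_n$. Moreover, if $S(z')\in\mathcal Q$ and $z'\ge z-\epsilon_n/n$, then $S(z-\epsilon_n/n)<np$. By Fubini's theorem,
$$\int_{z-\epsilon_n/n}^{z+\epsilon_n/n}\PP\big(S(z')\in\mathcal Q,\ \mathcal N(z')\big)\,dz'\le Cd\,r_n\,\frac{e^{-n\Lambda_n(x)}}{\sqrt n}.$$
Since $r_n=\epsilon_n^2/n$, there are levels $z_n^-\le z\le z_n^+$ in the range of integration at which the integrand is $o(e^{-n\Lambda_n(x)}/\sqrt n)$. At these levels the conjugate probability of the same event is $o(n^{-1/2})$.

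Apply Lemma \ref{lem5} at $z'=z_n^\pm$, letting first $n\to\infty$ and then $h\to0$. It shows that the $d$ numbers $\nu_{z'}(q)$, $q\in\mathcal Q$, differ from each other by $o(n^{-1/2})$. By Lemma \ref{lem4}, their sum is
$$\frac{d\,[1+o(1)]}{\tilde\sigma_n\sqrt{2\pi n}}+O(n^{-1/2}),$$
where the last constant does not depend on $d$. Hence $\tilde\sigma_n\sqrt{2\pi n}\,\nu_{z'}(q)=1+O(1/d)+o(1)$ for $q\in\mathcal Q$. Summing (\ref{point}) over $q\le\lceil np\rceil-1$, we obtain
$$\PP\big(S(z_n^\pm)<np\big)=\frac{e^{-\tau_n(np-\lceil np\rceil+1)}}{1-e^{-\tau_n}}\,\frac{e^{-n\Lambda_n(x)}}{\tilde\sigma_n\sqrt{2\pi n}}\Big[1+O\Big(\frac1d+e^{-\tau_nd}\Big)+o(1)\Big].$$
By monotonicity in the level, $\PP(x_{n,p}>x)=\PP(S(z)<np)$ lies between these two probabilities. Letting $n\to\infty$ and then $d\to\infty$ proves the first formula.

For the second formula, $\theta=\tau_n$ and $\PP(x_{n,p}\le x)=\PP(S(z)\ge np)$. The same argument applies with $\mathcal Q=\{\lceil np\rceil,\dots,\lceil np\rceil+d-1\}$, with the weight $e^{-\tau_n(q-np)}$ in (\ref{point}), and with the event $\{S(z+\epsilon_n/n)\ge np\}$ in the Fubini step. \hfill\qed

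\begin{thebibliography}{99}

\bibitem{B66} Bahadur, R.R. A note on quantiles in large samples. Ann. Math. Statist. 1966; 37: 577--580.

\bibitem{BR} Bahadur, R.R., Ranga Rao, R. On deviations of the sample mean. Ann. Math. Statist. 1960; 31: 1015--1027.

\bibitem{Bo} Bolthausen, E. Exact convergence rates in some martingale central limit theorems. Ann. Probab. 1982; 10: 672--688.

\bibitem{CH} Cheng, T.-L., Ho, H.-C. On Berry-Esseen bounds for non-instantaneous filters of linear processes. Bernoulli 2008; 14: 301--321.

\bibitem{Cr} Cram\'er, H. Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. 1938; 736: 5--23.

\bibitem{DMPU} Dedecker, J., Merlev\`ede, F., Peligrad, M., Utev, S. Moderate deviations for stationary sequences of bounded random variables. Ann. Inst. H. Poincar\'e Probab. Statist. 2009; 45: 453--476.

\bibitem{Fan} Fan, X. Sharp moderate and large deviations for sample quantiles. arXiv:2306.15980, 2023.

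\bibitem{FGL} Fan, X., Grama, I., Liu, Q. Cram\'er large deviation expansions for martingales under Bernstein's condition. Stochastic Process. Appl. 2013; 123: 3919--3942.

\bibitem{Gr} Gross, L. Decay of correlations in classical lattice models at high temperature. Comm. Math. Phys. 1979; 68: 9--27.

\bibitem{HH} Ho, H.-C., Hsing, T. Limit theorems for functionals of moving averages. Ann. Probab. 1997; 25: 1636--1669.

\bibitem{Ji} Jirak, M. Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925, 2026.

\bibitem{KM} Kontoyiannis, I., Meyn, S.P. Spectral theory and limit theorems for geometrically ergodic Markov processes. Ann. Appl. Probab. 2003; 13: 304--362.

\bibitem{Ku} Kulik, R. Bahadur-Kiefer theory for sample quantiles of weakly dependent linear processes. Bernoulli 2007; 13: 1071--1090.

\bibitem{LS} Lahiri, S.N., Sun, S. A Berry-Esseen theorem for sample quantiles under weak dependence. Ann. Appl. Probab. 2009; 19: 108--126.

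\bibitem{My} Mykland, P.A. Bartlett type identities for martingales. Ann. Statist. 1994; 22: 21--38.

\bibitem{Pe} Petrov, V.V. Sums of Independent Random Variables. Springer, Berlin, 1975.

\bibitem{R74} Reiss, R.-D. On the accuracy of the normal approximation for quantiles. Ann. Probab. 1974; 2: 741--744.

\bibitem{RR} R\"ollin, A., Ross, N. Local limit theorems via Landau-Kolmogorov inequalities. Bernoulli 2015; 21: 851--880.

\bibitem{Wu} Wu, W.B. On the Bahadur representation of sample quantiles for dependent sequences. Ann. Statist. 2005; 33: 1934--1963.

\bibitem{XM} Xu, S., Miao, Y. Limit behaviors of the deviation between the sample quantiles and the quantile. Filomat 2011; 25(2): 197--206.

\end{thebibliography}

\end{document}
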